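# Minimizing Banded Sums of Convex Functions with Polylogarithmically Many Evaluations of Each Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient methods are judged by the number of evaluations they spend on large test problems, many of which are sums of small element functions linked along a chain. We ask how few evaluations such problems need. Consider $m$ continuous convex elements, each mapping an $r$-dimensional cube into $[0,1]$, with a known coupling of width $k$. Banded and arrowhead couplings are included. If the elements can be evaluated separately and $k,r$ are fixed, a deterministic algorithm reaches accuracy $\varepsilon$ with $(\log 2m)^{O(1)}\log(2m/\varepsilon)$ values of each element, requested in $O(\log(2m/\varepsilon))$ batches. No smoothness is needed. For smooth, strongly convex sums of convex elements with fixed bandwidth and known constants, the count becomes $(\log 2\kappa)^{O(1)}\log(2/\varepsilon)$, where $\kappa$ is the condition number. This bound is independent of the dimension, and conjugate gradient methods need at least order $\sqrt\kappa$ iterations in the worst case on the same class. A version for weakly convex elements is also proved. Only evaluations are counted, and the constants are large.

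## 1. Introduction

Conjugate gradient (CG) methods are a standard choice for the problem $\min_{x\in\mathbb R^n}f(x)$ when $n$ is large. They take steps $x^{j+1}=x^j+\alpha_jd^j$, starting with $d^0=-g^0$, where $g^j=\nabla f(x^j)$. Baluch, Salleh, Alhawarat, and Roslan [1] proposed the BZAU direction, a relative of the three-term direction of Zhang et al. [2]:

$$
d^j=-g^j+\frac{\langle g^j,y\rangle d^{j-1}-\langle g^j,d^{j-1}\rangle y}{-\eta\langle g^{j-1},d^{j-1}\rangle+\mu|\langle g^j,d^{j-1}\rangle|},\qquad y=g^j-g^{j-1}. \tag{1}
$$

They studied its convergence for uniformly convex and for nonconvex functions. They measured its efficiency by counts of iterations and evaluations on the test collection of Andrei [3].

Most functions in that collection are partially separable in the sense of Griewank and Toint [4]:

$$
f(x)=\sum_{t=1}^m f_t(U_tx),\qquad U_t\in\mathbb R^{r\times n}. \tag{2}
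$$

The $f_t$ are called *elements*. A basic case is the *banded* sum

$$
f(x)=\sum_{t=1}^{n-b}f_t(x_t,\dots,x_{t+b}),\qquad 1\le b<n. \tag{3}
$$

We measure cost in *sweeps*. A sweep evaluates every element once, at points that are all chosen before any answer is seen. It takes the same work as one evaluation of $f$. For (3), a sweep can be carried out by $b+1$ ordinary evaluations of $f$ that report their terms, because elements with equal indices modulo $b+1$ share no variable.

Known general methods need a number of sweeps that is polynomial in the size, the conditioning, or the inverse accuracy.

- Accelerated gradient descent needs $O(\sqrt\kappa\log(1/\varepsilon))$ gradients [5].
- Cutting plane methods need $O(n\log(1/\varepsilon))$ gradients [6].
- Interior point methods with one barrier per element take about $\sqrt m\log(1/\varepsilon)$ iterations [7].
- Dynamic programming on a fixed grid uses a power of $m/\varepsilon$ points per element.

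For elements of one variable, Hochbaum and Shanthikumar [8] refine a grid logarithmically many times, with a grid size that depends on the dimension and on subdeterminants. Chen et al. [9] showed that adaptive regularization can use the structure (2) without changing its order of complexity.

The closest result is that of Dong, Jiang, Lee, Padmanabhan, and Ye [10]. They minimize a sum of small Lipschitz convex elements, with any coupling pattern, using a nearly linear *total* number of element subgradients. That total is smaller than ours. Their calls are sequential, however, so their bound allows order $m$ sweeps.

We show that all the polynomial factors can be removed when the elements are convex and the coupling has bounded width. Theorem 7 gives a polylogarithmic number of sweeps without any smoothness. Theorem 8 replaces $\sqrt\kappa$ by a power of $\log\kappa$ for banded, uniformly convex problems, with no dependence on $n$. Theorem 9 treats weakly convex elements. To our knowledge, no bound subpolynomial in $m$, $\kappa$, and $1/\varepsilon$ has been published for general fixed bandwidth.

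Section 2 explains the idea and defines the sample points, and Section 3 states the algorithm. The proofs are in Section 4. Section 5 compares the bounds with what three-term CG methods can achieve.

## 2. Motivation and Formula

Table 1 of [1] shows two kinds of behavior. When the elements are uncoupled, the size hardly matters: BZAU solves the extended Rosenbrock problem in 28 iterations for both $n=500$ and $n=1000$. When they form a chain, the count grows even for convex problems. It rises from 3049 to 4959 on Dixon3DQ as $n$ doubles, and from 660 to 7170 on NONDQUAR as $n$ goes from 5 to 30. Yet only one or two variables connect the first part of such a chain to the rest. We measure this as follows.

*Definition 1.* Let $V_t$ be the row space of $U_t$. The sum (2) has *width* at most $k$ if

$$
\dim\big((V_1+\dots+V_t)\cap(V_{t+1}+\dots+V_m)\big)\le k\qquad(1\le t<m). \tag{4}
$$

The banded sum (3) has width at most $b$. Adding a variable shared by all elements raises the width by at most one.

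Put $Q=[-1,1]^r$ and $\Omega=\{x:U_tx\in Q\text{ for all }t\}$. We minimize over $\Omega$ by inner linearization, a classical device [11, 12]. The new ingredient is the choice of sample points.

A *path* is a vector $z=(a,x,v)\in\mathbb R\times\mathbb R^n\times\mathbb R^m$. Its *mass* is $a$. Its local components and its cost at level $\ell$ are

$$
z_t=(a,U_tx,v_t)\in\mathbb R^{r+2},\qquad c_\ell(z)=\sum_tv_t-\ell a .
$$

Suppose that $f_t$ has been evaluated on a finite set $X_t\subset Q$. Let $P_t$ be the convex cone generated by $(0,0,1)$ and the vectors $(1,y,f_t(y))$ with $y\in X_t$. Let $K_t\supseteq P_t$ be the unknown cone obtained by using all $y\in Q$. Define

$$
P=\{z:z_t\in P_t\text{ for all }t\},\qquad \bar f=\min\Big\{\sum_tv_t:\ (1,x,v)\in P\Big\}. \tag{5}
$$

This is a linear program. If the elements are convex, any solution has $x\in\Omega$ and $f(x)\le\bar f$.

Write $P_t^*$ for the dual cone. Given a lower bound $\ell$ on the minimum of $f$, set

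$$
\begin{aligned}
Z&=\{z\in P:c_\ell(z)\le1\},\\
S&=\Big\{(s_1,\dots,s_m): s_t\in P_t^*,\ \sum_t\langle s_t,z_t\rangle=c_\ell(z)\text{ for every path }z\Big\},\\
\psi_t(s,z)&=\sum_{i\le t}\langle s_i,z_i\rangle\qquad(s\in S,\ z\in Z,\ 0\le t\le m).
\end{aligned} \tag{6}
$$

The multipliers $s_t$ price the local interpolation errors. These errors could add up over all $m$ elements, which would force grids of polynomial size. We avoid this by using two facts: the matrices $\psi_t$ increase entrywise with $t$, and their rank is bounded in terms of the width. Together they yield the following object.

*Definition 2.* Let $\psi_0,\dots,\psi_m$ be real functions on a product set $S\times Z$, and write $\Delta_t\psi=\psi_t-\psi_{t-1}$. For finite families $\mathcal F_1,\dots,\mathcal F_m$ of subsets of $Z$, put

$$
\omega_t(s,z)=\min_{Y\in\mathcal F_t,\ z\in Y}\ \sup_{z'\in Y}|\Delta_t\psi(s,z')|,
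$$

with $\min\emptyset=\infty$. The families form an *$(N,\Lambda)$-cover* if $|\mathcal F_t|\le N$ for all $t$ and $\sum_t\omega_t(s,z)\le\Lambda$ for all $(s,z)$.

We use the parameters

$$
C=2\cdot10^6,\quad h=1+\lceil\log_2m\rceil,\quad N=(Ch^4)^{k+2},\quad\Lambda=(Ch^2)^{k+2},\quad\delta=\frac1{12(r+2)\Lambda}. \tag{7}
$$

Each nonempty $Y\in\mathcal F_t$ in a cover of (6) gives a small grid. Let

$$
\mathcal B(t,Y)=\{u\in\mathbb R^{r+2}: z_t+u\in P_t\text{ and }z_t-u\in P_t\text{ for some }z\in Y\}.
$$

This set is bounded (Lemma 4). Choose $u_1,\dots,u_d\in\mathcal B(t,Y)$, with $d\le r+2$, forming a basis of its span whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every vector of $\mathcal B(t,Y)$ has coordinates in $[-2,2]$ in this basis. This is an approximate barycentric spanner [13].

Choose $z^i\in Y$ with $z_t^i\pm u_i\in P_t$, and put $e(t,Y)=\sum_{i=1}^dz_t^i$. The *grid* of $(t,Y)$ consists of the vectors

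$$
\delta\,e(t,Y)+\delta\sum_{i=1}^d n_iu_i,\qquad n_i\in\mathbb Z,\quad|n_i|\le2/\delta. \tag{8}
$$

## 3. Algorithm 1

*Step 0.* Given $\varepsilon\in(0,1)$, let each $X_t$ be the vertex set of $Q$, and evaluate $f_t$ there. Set $\ell=0$ and $M=4m$, and solve (5).

*Step 1.* If $\bar f-\ell\le\varepsilon$, return the $x$ from the solution of (5) and stop.

*Step 2.* Construct an $(N,\Lambda)$-cover of (6), as in Lemma 3 below. This uses only stored values.

*Step 3.* For every $t$ and every nonempty $Y\in\mathcal F_t$, form the grid (8). For each grid vector $(a,y,v)$ with $a>0$ and $y/a\in Q$, add $y/a$ to $X_t$. Evaluate the elements at all new points in one batch.

*Step 4.* Solve (5) again. Replace $\ell$ by $\max\{\ell,\bar f-M/6\}$, then replace $M$ by $M/2$, and go to Step 1.

## 4. Global Convergence and Evaluation Bounds

*Assumptions.*

(A1) Each $f_t:Q\to[0,1]$ is continuous and convex, and its value can be requested at any point of $Q$.

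(A2) The matrices $U_t$ are known, and (2) has width at most $k$.

Under these assumptions, $f$ attains its minimum $f^*$ on $\Omega$ at some point $x^*$. Let $z^*$ be the path with $z_t^*=(1,U_tx^*,f_t(U_tx^*))$.

We begin with the main tool, which is a statement about matrices. The *rank* of a function on $S\times Z$ is the dimension of the span of its rows. The plan of lowering the rank by one at a logarithmic cost was suggested by inductions on width for read-once branching programs [14, 15]. No result of those papers is used.

**Lemma 3.** *Let $\psi_0,\dots,\psi_m:S\times Z\to[-1,1]$ each have rank at most $\rho$. Suppose that*

$$
\Delta_t\psi(s,z)\ge-p_t(s)-q_t(z), \tag{9}
$$

*where $p_t,q_t\ge0$, $\sum_tp_t(s)\le1$ for every $s$, and $\sum_tq_t(z)\le1$ for every $z$. Then there is a $((Ch^4)^\rho,(Ch^2)^\rho)$-cover.*

*Proof.* By repeating $\psi_m$, we may assume that $m=2^{h-1}$. We use induction on $\rho$. For $\rho=0$, take $\mathcal F_t=\{Z\}$. Now let $\rho\ge1$, and write $N'=(Ch^4)^{\rho-1}$ and $\Lambda'=(Ch^2)^{\rho-1}$.

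We say that *step* $t$ joins the *times* $t-1$ and $t$. The times of an interval of steps are all times joined by those steps. Let $D=\{1,1/2,\dots,1/m\}$, a set of $h$ numbers. For a dyadic interval $I\subseteq\{1,\dots,m\}$ and $\lambda\in D$, define

$$
S(I,\lambda)=\Big\{s:\sum_{t\in I}p_t(s)\le\lambda\Big\},\qquad Z(I,\lambda)=\Big\{z:\sum_{t\in I}q_t(z)\le\lambda\Big\},
$$

and let $R(I,\lambda)$ be their product. By (9), the decreases of any entry in $R(I,\lambda)$ over the steps of $I$ total at most $2\lambda$. Put $Z(I,\lambda)$ into $\mathcal F_t$ for every $t\in I$.

Call $(I,\lambda)$ *small at* $t\in I$ if $|\psi_{t-1}|,|\psi_t|\le16\lambda$ on $R(I,\lambda)$. In that case,

$$
\omega_t(s,z)\le32\lambda\qquad\text{for }(s,z)\in R(I,\lambda). \tag{10}
$$

A *triple* $(I',I,\lambda)$ consists of a dyadic interval $I$, an interval $I'$ equal to $I$ or to its parent, and $\lambda\in D$. A step $t\in I$ is *critical* for this triple if both of the following hold:

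- $(I',\lambda)$ is small at $t$;
- $\psi_{t-1}$ or $\psi_t$ has an entry in $R(I,\lambda)$ of absolute value greater than $8\lambda$.

The proof has three parts.

*Part 1: finding stable pivots.* Fix a triple, and write $R(I',\lambda)=S'\times Z'\subseteq R(I,\lambda)$. For $\theta\in D$, define $\psi_\tau^\theta$ on $R(I,\lambda)$ by multiplying every row of $\psi_\tau$ outside $S'$ by $\theta$, and then every column outside $Z'$ by $\theta$. The rank is still at most $\rho$, and the decreases of each entry over $I$ still total at most $2\lambda$. On $S'\times Z'$ nothing changes.

Let $T_\theta^\pm$ be the set of times $\tau$ of $I$ at which

$$
|\psi_\tau^\theta|\le16\lambda\text{ everywhere}\qquad\text{and}\qquad\pm\psi_\tau^\theta>4\lambda\text{ somewhere}. \tag{11}
$$

We claim that every critical step has one of its two times in one of these $2h$ sets. Let $\tau$ be its time with an entry exceeding $8\lambda$ in absolute value. The first condition in (11) holds for $\theta=1/m$: use smallness on $S'\times Z'$, and $|\psi_\tau|\le1$ elsewhere. Take the largest $\theta\in D$ for which it holds. If $\theta=1$, the second condition holds for one of the signs. If $\theta<1$, then $|\psi_\tau^{2\theta}|>16\lambda$ somewhere, and $|\psi_\tau^\theta|>4\lambda$ at the same entry. This proves the claim.

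Now fix a nonempty set $T_\theta^\pm$, with first time $\tau_0$ and last time $\tau_1$. For $\tau_0\le\tau\le\tau_1$ we have, entrywise,

$$
-18\lambda\le\psi_{\tau_0}^\theta-2\lambda\le\psi_\tau^\theta\le\psi_{\tau_1}^\theta+2\lambda\le18\lambda .
$$

Total variation equals net change plus twice the total decrease. Hence each entry has total variation at most $40\lambda$ on $[\tau_0,\tau_1]$.

For the sign $+$, choose an entry $(\hat s,\hat z)$ greater than $4\lambda$ at time $\tau_0$. For the sign $-$, choose one less than $-4\lambda$ at time $\tau_1$. In both cases the pivot $\pi_\tau=\psi_\tau^\theta(\hat s,\hat z)$ satisfies $|\pi_\tau|\ge2\lambda$ throughout $[\tau_0,\tau_1]$.

*Part 2: lowering the rank.* On this time interval, put

$$
A_\tau(s)=\psi_\tau^\theta(s,\hat z),\qquad B_\tau(z)=\frac{\psi_\tau^\theta(\hat s,z)}{\pi_\tau},\qquad\chi_\tau(s,z)=\psi_\tau^\theta(s,z)-A_\tau(s)B_\tau(z).
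$$

Every row of $\chi_\tau$ lies in the row space of $\psi_\tau^\theta$ and vanishes at $\hat z$, whereas row $\hat s$ of $\psi_\tau^\theta$ does not vanish there. Thus $\chi_\tau$ has rank at most $\rho-1$.

We have $|A_\tau|\le18\lambda$, $|B_\tau|\le9$, and $|\chi_\tau|\le180\lambda$. In the rest of this part, sums are over $\tau_0<t\le\tau_1$. Since

$$
\Delta_tB(z)=\frac{\Delta_t\psi^\theta(\hat s,z)-B_{t-1}(z)\Delta_t\pi}{\pi_t},
$$

the variation bound gives

$$
\sum_t|\Delta_tA(s)|\le40\lambda,\qquad\sum_t|\Delta_tB(z)|\le200. \tag{12}
$$

Moreover, on $S'\times Z'$,

$$
|\Delta_t\psi(s,z)-\Delta_t\chi(s,z)|\le9|\Delta_tA(s)|+18\lambda|\Delta_tB(z)|. \tag{13}
$$

So $\chi$ satisfies (9) on $S'\times Z'$ with row terms $p_t+9|\Delta_tA|$ and column terms $q_t+18\lambda|\Delta_tB|$. Their sums are at most $361\lambda$ and $3601\lambda$, respectively.

Keep $\chi$ constant before $\tau_0$ and after $\tau_1$. The induction hypothesis applies to $\chi/(4000\lambda)$ on $S'\times Z'$ and gives an $(N',\Lambda')$-cover $(\mathcal G_t)$. For $\tau_0<t\le\tau_1$, add to $\mathcal F_t$ the sets

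$$
\{z'\in Y:|\Delta_tB(z')|\le200\gamma\},\qquad Y\in\mathcal G_t,\quad\gamma\in D.
$$

Let $(s,z)\in S'\times Z'$. At step $t$, use the best $Y\in\mathcal G_t$ for $(s,z)$ and the least $\gamma_t\in D$ with $|\Delta_tB(z)|\le200\gamma_t$. Then $200\gamma_t\le2|\Delta_tB(z)|+200/m$, so $\sum_t200\gamma_t\le600$. By (12) and (13),

$$
\sum_t\omega_t(s,z)\le4000\lambda\Lambda'+360\lambda+10800\lambda .
$$

A critical step with a time in $T_\theta^\pm$ either occurs in this sum or equals $\tau_0$ or $\tau_1+1$. The last two cases add at most $64\lambda$, by (10). We carry out this construction for every nonempty $T_\theta^\pm$ and obtain

$$
\sum_{t\text{ critical for }(I',I,\lambda)}\omega_t(s,z)\le32000\,h\lambda\Lambda'\qquad\text{for }(s,z)\in R(I',\lambda). \tag{14}
$$

We do the same for every triple. A given step belongs to the interval $I$ of at most $2h^2$ triples. Therefore

$$
|\mathcal F_t|\le h^2+2h^2\cdot2h\cdot hN'\le Ch^4N'.
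$$

*Part 3: summing over the steps.* Fix $(s,z)\in S\times Z$. Let $\lambda(I)$ be the least $\lambda\in D$ with $(s,z)\in R(I,\lambda)$. It does not increase from a parent to a child, and

$$
\lambda(I)\le\frac1m+2\sum_{t\in I}\big(p_t(s)+q_t(z)\big).
$$

Hence the sum of $\lambda(I)$ over the dyadic intervals of any one length is at most 5. Let $\lambda^+(I)$ be the value of $\lambda(\cdot)$ at the parent of $I$, and let it be 1 for the whole interval. Then $\sum_I\lambda^+(I)\le10h$.

For a step $t$, start at the pair $(\{1,\dots,m\},1)$, which is small at $t$. From a pair $(I,\lambda)$, halve $\lambda$ if $\lambda>\lambda(I)$. Otherwise replace $I$ by its child containing $t$. Stop at $(\{t\},\lambda(\{t\}))$. Every rectangle along this walk contains $(s,z)$.

If the last pair is small at $t$, then $\omega_t(s,z)\le32\lambda(\{t\})$ by (10). Such steps contribute at most 160 in total.

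Otherwise consider the first move to a pair that is not small.

- If the move is $(I,\lambda)\to(I,\lambda/2)$, then $t$ is critical for $(I,I,\lambda)$, because $R(I,\lambda/2)\subseteq R(I,\lambda)$.
- If the move is $(I',\lambda)\to(I,\lambda)$, then $t$ is critical for $(I',I,\lambda)$.

In both cases (14) applies to $(s,z)$, and $\lambda\le\lambda^+(I)$. The sum of $\lambda$ over all triples with $\lambda\le\lambda^+(I)$ is at most $4\sum_I\lambda^+(I)\le40h$. Thus

$$
\sum_t\omega_t(s,z)\le160+40h\cdot32000\,h\Lambda'\le Ch^2\Lambda'. \qquad\square
$$

The next three lemmas concern one pass through Steps 2 and 3. In each of them we assume (A1), (A2), $0\le\ell\le f^*$, and $\ell<\bar f$. We write $P_t,P$ for the cones before Step 3 and $P_t',P'$ for the cones after it. Since $X_t$ contains the vertices of $Q$ and $0\le f_t\le1$,

$$
\{(a,y,v):\|y\|_\infty\le a\le v\}\subseteq P_t\subseteq\{(a,y,v):\|y\|_\infty\le a,\ v\ge0\}. \tag{15}
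$$

In particular, the path $z^\circ$ with $z_t^\circ=(1,0,2)$ has each component in the interior of $P_t$.

**Lemma 4.** *The set $S$ is a nonempty polytope, the functions (6) have an $(N,\Lambda)$-cover, and the sets $\mathcal B(t,Y)$ are bounded.*

*Proof.* Every $z\in P$ of mass $a$ satisfies $c_\ell(z)\ge(\bar f-\ell)a\ge0$. By Farkas' lemma, the polyhedron $S$ is nonempty. It is bounded because $0\le\langle s_t,z_t^\circ\rangle\le c_\ell(z^\circ)$ and $z_t^\circ$ is interior to $P_t$.

For $z\in Z$ we have $a\le1/(\bar f-\ell)$ and $0\le v_t\le1+\ell a$. With (15), this bounds $z_t$ and every $u$ with $z_t\pm u\in P_t$.

Write $s_t=(s_t^0,s_t^1,s_t^2)\in\mathbb R\times\mathbb R^r\times\mathbb R$. The identity defining $S$ forces $s_t^2=1$ and $\sum_tU_t^Ts_t^1=0$. Hence

$$
\psi_t(s,z)=a\sum_{i\le t}s_i^0+\Big\langle\sum_{i\le t}U_i^Ts_i^1,\ x\Big\rangle+\sum_{i\le t}v_i .
$$

The vector $\sum_{i\le t}U_i^Ts_i^1=-\sum_{i>t}U_i^Ts_i^1$ lies in the intersection (4). So $\psi_t$ has rank at most $k+2$. Also $0=\psi_0\le\psi_1\le\dots\le\psi_m\le1$. Lemma 3 applies with $p_t=q_t=0$. $\square$

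**Lemma 5.** *If $Y\in\mathcal F_t$ and $u\in\mathcal B(t,Y)\cap K_t$, then $u+2\delta e(t,Y)\in P_t'$.*

*Proof.* Write $e=e(t,Y)$. Round the coordinates of $u$ in the basis $u_1,\dots,u_d$ toward zero to multiples of $\delta$, and call the result $\hat u$. Then $u-\hat u=\sum_i\beta_iu_i$ with $|\beta_i|\le\delta$. Since $z_t^i\pm u_i\in P_t$,

$$
\delta e\pm(u-\hat u)=\sum_i(\delta z_t^i\pm\beta_iu_i)\in P_t .
$$

The grid vector $\zeta=\hat u+\delta e$ therefore lies in $u+P_t\subseteq K_t$.

Write $\zeta=(a,y,v)$. If $a=0$, then $\zeta$ is a nonnegative multiple of $(0,0,1)$. If $a>0$, then $y/a\in Q$ and $v\ge af_t(y/a)$ by convexity, and Step 3 adds $y/a$ to $X_t$. In both cases $\zeta\in P_t'$. Finally,

$$
u+2\delta e=\zeta+(\delta e+u-\hat u)\in P_t'. \qquad\square
$$

**Lemma 6.** *Suppose that a path $z$ satisfies $z\pm z^*\in P$ and $c_\ell(z)\le M$. Then there is a path $w\in P$ with*

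$$
z^*+w\in P',\qquad c_\ell(w)\le M/6 .
$$

*Proof.* The path $\tilde z=z/M$ belongs to $Z$. Define the nonempty polytopes

$$
E_t=\operatorname{conv}\{e(t,Y):Y\in\mathcal F_t,\ \tilde z\in Y\}\subseteq P_t .
$$

Whenever $\tilde z\in Y$, the vector $z_t^*/M$ lies in $\mathcal B(t,Y)\cap K_t$. Lemma 5 and convexity give

$$
z_t^*+2\delta Me_t\in P_t'\qquad\text{for all }e_t\in E_t. \tag{16}
$$

For $s\in S$ we have $\langle s_t,e(t,Y)\rangle\le(r+2)\sup_{z'\in Y}\Delta_t\psi(s,z')$. By the minimax theorem and the cover property,

$$
\min_{e\in E_1\times\dots\times E_m}\ \max_{s\in S}\sum_t\langle s_t,e_t\rangle=\max_{s\in S}\sum_t\min_{e_t\in E_t}\langle s_t,e_t\rangle\le(r+2)\Lambda .
$$

Fix a minimizing $e$. Linear programming duality gives

$$
\min\{c_\ell(\tilde w):\tilde w\text{ a path},\ \tilde w_t-e_t\in P_t\text{ for all }t\}=\max_{s\in S}\sum_t\langle s_t,e_t\rangle .
$$

Both programs are feasible, since a large multiple of $z^\circ$ is feasible on the left. So the minimum is attained at some $\tilde w$, and $\tilde w\in P$ because $e_t\in P_t$.

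Put $w=2\delta M\tilde w$. Then $z^*+w\in P'$ by (16), and $c_\ell(w)\le2\delta M(r+2)\Lambda=M/6$. $\square$

**Theorem 7.** *Suppose that (A1) and (A2) hold, and let $0<\varepsilon<1$. Algorithm 1 returns $x\in\Omega$ with $f(x)-f^*\le\varepsilon$ after at most $\lceil\log_2(2m/\varepsilon)\rceil$ passes through Step 3. The number of evaluations of each element, and hence the number of sweeps, is at most*

$$
C_{k,r}\,(\log_22m)^{2(k+2)(r+4)}\,\log_2(2m/\varepsilon), \tag{17}
$$

*where $C_{k,r}$ depends only on $k$ and $r$.*

*Proof.* We show that, at every visit to Step 1,

$$
0\le\ell\le f^*,\qquad\text{and some path }z\text{ has }z\pm z^*\in P\text{ and }c_\ell(z)\le M. \tag{18}
$$

This path is used only in the proof. Initially $z=2z^\circ$ works, by (15).

Assume (18), and suppose that the algorithm does not stop. Then $\ell<\bar f$, so Lemma 6 supplies a path $w$. Let $\bar f'$ and $\ell'$ be the values computed in Step 4. The path $z^*+w\in P'$ has mass at least 1, and

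$$
c_{f^*}(z^*+w)=c_{f^*}(w)\le c_\ell(w)\le M/6 .
$$

Dividing by its mass shows that $\bar f'\le f^*+M/6$. Consequently

$$
\ell\le\ell'\le f^*,\qquad f^*-\ell'\le\bar f'-\ell'\le M/6. \tag{19}
$$

Now put $z'=z^*+2w$. Both $z'+z^*=2(z^*+w)$ and $z'-z^*=2w$ lie in $P'$. Moreover,

$$
c_{\ell'}(z')\le f^*-\ell'+2c_\ell(w)\le M/2 .
$$

So (18) is preserved.

By (19), after $j\ge1$ passes we have $\bar f-\ell\le\frac43m2^{-j}$, which gives the bound on the number of passes. At termination, $f(x)\le\bar f\le\ell+\varepsilon\le f^*+\varepsilon$.

Step 0 evaluates each element $2^r$ times. Each pass evaluates it at most $N(4/\delta+1)^{r+2}$ times. By (7), this is a constant times $h^{4(k+2)+2(k+2)(r+2)}$ at most, and (17) follows. $\square$

The logarithmic dependence on $1/\varepsilon$ is optimal. Order $\log(1/\varepsilon)$ evaluations are already necessary for one convex function from an interval into $[0,1]$ [6].

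We turn to uniformly convex functions, for which the dependence on the size disappears. A *gradient sweep* returns the value and gradient of each element at a common point $x$. In the next two theorems,

$$
c=2(b+2)(b+5)+1,
$$

and the constants in $O(\cdot)$ depend only on $b$.

**Theorem 8.** *Let $f$ have the form (3), with convex differentiable elements that can be evaluated separately. Suppose that $\nabla f$ is $L$-Lipschitz and $f$ is $\sigma$-strongly convex, with $L$ and $\sigma$ known, and put $\kappa=L/\sigma$. There is a deterministic method for which*

$$
f(x^{j+1})-\min f\le\tfrac78\big(f(x^j)-\min f\big),
$$

*and each iteration uses one gradient sweep and $O((\log2\kappa)^c)$ sweeps of values. Thus the error is reduced by a factor $\varepsilon\in(0,1)$ in $O((\log2\kappa)^c\log(2/\varepsilon))$ sweeps, for every $n$.*

*Proof.* Let $x$ be the current point and $x^*$ the minimizer. Put $g=\nabla f(x)$, $\xi=x^*-x$, and $G=f(x)-f(x^*)$. Write $x_{[t]}=(x_t,\dots,x_{t+b})$, and define

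$$
D_t(u)=f_t(x_{[t]}+u)-f_t(x_{[t]})-\langle\nabla f_t(x_{[t]}),u\rangle .
$$

Then $f(x+u)-f(x)=\langle g,u\rangle+\sum_tD_t(u_{[t]})$. All the $D_t$ are nonnegative, so each satisfies $D_t(u)\le L\|u\|^2/2$. This holds at every base point, and therefore $\nabla f_t$ is $L$-Lipschitz.

Let $W=\lceil8\kappa b(b+1)\rceil$. Let $\varphi_i$ have period $4W$, equal 0 for $0\le i\le W$, equal 1 for $2W\le i\le3W$, and be linear in between. Split $\xi=\xi'+\xi''$, where $\xi_i'=\varphi_i\xi_i$.

The vectors $\xi'_{[t]}$ and $\varphi_t\xi_{[t]}$ have norm at most $\|\xi_{[t]}\|$, and they differ by at most $(b/W)\|\xi_{[t]}\|$. Since $D_t$ is convex, $D_t(0)=0$, and $\|\nabla D_t(u)\|\le L\|u\|$, we get

$$
D_t(\xi'_{[t]})\le\varphi_tD_t(\xi_{[t]})+\frac{Lb}W\|\xi_{[t]}\|^2 .
$$

The same holds for $\xi''$ with $1-\varphi_t$ in place of $\varphi_t$. Summing, and using $\|\xi\|^2\le2G/\sigma$, gives

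$$
f(x+\xi')+f(x+\xi'')-2f(x)\le-G+\frac{2Lb(b+1)}W\|\xi\|^2\le-\frac G2. \tag{20}
$$

Consider two restricted problems. The first freezes the variables with $\varphi_i=0$, and the second freezes those with $\varphi_i=1$. By (20), one of them allows a decrease of at least $G/4$.

In either problem, the free variables form runs of length less than $3W$, separated by more than $b$ frozen variables. Each element meets at most one run. So the problem splits into independent subproblems, each with at most $4W$ elements and width at most $b$.

Fix a run $J$. If $g_J=0$, its variables are already optimal. Otherwise the optimal displacement has norm at most $R=\|g_J\|/\sigma$, and the optimal decrease is at least $\|g_J\|^2/(2L)$. Assign each term $g_iu_i$, $i\in J$, to one $D_t$ containing that variable. On the cube of radius $R$, the resulting convex elements have absolute value at most $2(b+1)LR^2$.

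Rescale this cube to $Q$ and this range of values to $[0,1]$. Apply Theorem 7 with $k=b$, $r=b+1$, and accuracy $1/(16(b+1)\kappa^2)$. In the original scale the error is at most $\|g_J\|^2/(4L)$, so at least half of the optimal decrease is obtained.

Different runs involve different elements and can share the same sweeps. Both restricted problems are therefore handled in $O((\log2\kappa)^c)$ sweeps. The better of the two resulting points decreases $f$ by at least $G/8$. $\square$

Finally, the standard proximal point reduction gives a result for nonconvex functions. The Lipschitz constant enters its cost only through a logarithm.

**Theorem 9.** *Let $f$ have the form (3), with differentiable elements that can be evaluated separately. Suppose that $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, and each $f_t+\frac\nu2\|\cdot\|^2$ is convex, with $L$ and $\nu>0$ known. There is a deterministic method that uses $O((\log(2+L/\nu))^{c+1})$ value and gradient sweeps per iteration and satisfies*

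$$
\sum_{j\ge1}\|\nabla f(x^j)\|^2\le8(b+1)\nu\,\big(f(x^0)-\inf f\big).
$$

*In particular, $\nabla f(x^j)\to0$.*

*Proof.* Put $\sigma=(b+1)\nu$ and $F(y)=f(y)+\sigma\|y-x^j\|^2$. Give the term $\frac\nu2\|y_{[t]}-x^j_{[t]}\|^2$ to element $t$. What remains of the quadratic is separable, with all coefficients at least $\sigma/2$, and can be distributed among the elements. Thus $F$ satisfies the assumptions of Theorem 8 with constants $L+2\sigma$ and $\sigma$.

Let $G=F(x^j)-\min F$. Within the stated number of sweeps, Theorem 8 produces $y=x^{j+1}$ with

$$
F(y)-\min F\le\frac{\sigma G}{L+2\sigma}\le\frac G2 .
$$

It follows that $\|\nabla F(y)\|^2\le2\sigma G$ and $f(x^j)-f(y)\ge G/2+\sigma\|y-x^j\|^2$. Hence

$$
\|\nabla f(y)\|^2\le4\sigma G+8\sigma^2\|y-x^j\|^2\le8\sigma\big(f(x^j)-f(y)\big).
$$

Summing over $j$ completes the proof. $\square$

## 5. Comparison with Three-Term Conjugate Gradient Methods

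The constants in (7) are far too large for numerical experiments, so the comparison is made through worst-case counts. We recall Nesterov's example [5] in a finite-dimensional form.

Given $\kappa>1$, put $\sigma=4/(\kappa-1)$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let

$$
f(x)=\frac12(x_1-1)^2+\frac12\sum_{t=1}^{n-1}(x_t-x_{t+1})^2+\frac{1-q}2x_n^2+\frac\sigma2\|x\|^2 .
$$

This function satisfies the assumptions of Theorem 8 with $b=1$ and $L=4+\sigma=\kappa\sigma$. Since $q+1/q=2+\sigma$, its minimizer is $x_t^*=q^t$.

The direction (1) lies in the span of $g^0,\dots,g^j$. So does every two-term or three-term direction formed from gradients and earlier directions. Starting from $x^0=0$, the iterate $x^j$ therefore vanishes beyond coordinate $j$. For $n\ge2j$ this gives

$$
\|x^j-x^*\|^2\ge\sum_{t>j}q^{2t}\ge\tfrac12q^{2j}\|x^*\|^2 .
$$

Thus no choice of $\eta$, $\mu$, truncation, or line search can remove the factor $\sqrt\kappa$ from such methods on the class of Theorem 8.

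This example is quadratic and is easy for a method that recovers the Hessian. Theorem 8 covers the whole class, including functions whose curvature changes abruptly from point to point. Theorem 7 needs no derivatives at all.

## 6. Conclusion

For sums of small convex elements coupled with bounded width, polylogarithmically many evaluations of each element suffice. For banded, smooth, uniformly convex sums, the count is independent of the dimension and polylogarithmic in the condition number. Polynomial growth of evaluation counts on convex chained problems is therefore not forced by the problems, once element values are available.

The method does not share the simplicity or low storage of CG methods, and we have not bounded its arithmetic cost. It needs the coupling to be known and the elements to be accessible separately. We do not know whether the same bounds hold when only $f$ and $\nabla f$ are available, or when the chain is replaced by a tree.
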